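# Demand Transference and the Classification of Markdown Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic multi-item markdowns in which sales are an analytic, locally invertible function of item attractiveness, and attractiveness responds to price and inventory. We find all smooth quantities that are conserved on smooth optimal trajectories whatever these responses are. The items split canonically into nests, and there is exactly one independent invariant per nest. When attractiveness depends only on an item's own price and stock, logit demand has one invariant per item, while a nontrivial finite mixture of logits has only the invariant of Kushkuley and Wu. In that setting, Pontryagin's conditions are sufficient for all responses if and only if demand is transferred between items by a (possibly signed) Markov chain. For absorbing chains with nonnegative inventory effects, we reduce the markdown problem to a convex program in $n$ variables, for arbitrary initial inventories and item-specific seasonality.

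## 1 Introduction

A retailer clearing $n$ related items faces two effects at once. A price cut on one item draws customers from the others, and every item sells more slowly as its stock runs down. For a single item, two well known solutions take the form of a conservation law:

(i) with exponential price response, de-seasoned sales stay constant [2];

(ii) with constant elasticity, de-seasoned revenue stays constant [3].

Kushkuley and Wu [1] traced both rules to one multi-item invariant, $H=-\langle R,\Gamma^{-1}1_n\rangle$, where $R$ is the revenue vector and $\Gamma$ is the cross-elasticity matrix. One invariant cannot determine $n$ prices. To get further, they postulated that each item's revenue is constant, and the resulting solution fits only one direction of initial inventory [1, Remark 10]. This leaves three questions.

- Which other invariants exist?
- When do the necessary conditions identify a true optimum?
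- When can the problem be solved for arbitrary inventories?

We work with demand of the form $S=D(w)$. The *substitution law* $D$ is analytic with invertible Jacobian, and the attractiveness $w_i$ of item $i$ responds to its price and to inventory. An invariant must hold for all responses.

The main result (Theorems 1 and 2) lists the invariants of **every** such law. The items split into *nests*, which can be computed from two derivatives of $D$ and the pattern of direct cross-inventory effects. Demand moves between nests according to the balance equations of a possibly signed Markov chain. The expected shadow profit from a customer standing at a given nest is conserved, and every invariant is locally a function of these numbers.

Suppose next that attractiveness depends only on own price and own stock. Then logit has $n$ invariants, nested logit has one per nest, and a nontrivial finite mixture of logits has only $H$ (Corollary 1). Pontryagin's conditions are sufficient for all responses exactly when every nest is a single item. Otherwise an extremal can fail to be even locally optimal, although revenue is strictly concave in sales (Theorem 3). For absorbing Markov chains with nonnegative inventory effects we solve the problem globally, allowing stock-outs and a different seasonality for each item (Theorem 4). An optimal price then depends only on the item's own remaining stock.

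Besides [1–3], inventory effects are treated in [4] for one product sold in several stores. The Markov chain choice model is developed in [5]. Without inventory effects it leads to linear programs for assortment [6] and convex programs for pricing [7, 8]. In particular, [8] shows that constant prices are optimal under resource constraints, for exponential purchase probabilities and a common seasonality. The numbers that we prove to be conserved are the value function of the static problem of [7], evaluated at moving shadow costs. Our bracket computation is a holonomy argument in the sense of [9]. The equations $\kappa_{jk}=0$ below are the classical equations of a conjugate net (cf. [10]). To our knowledge, Theorems 1–4 are new.

## 2 Preliminaries

As in [1], $I,p,S$ and $R=pS$ are the vectors of inventories, prices, sales rates and revenue rates. Products of vectors are component-wise. Until Section 7, a common seasonality is absorbed into the time variable. We write $\partial_l=\partial/\partial w_l$, and $e_j$ is the $j$-th unit vector.

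Two objects are fixed throughout.

- A **law** is a real analytic map $D:U\to(0,\infty)^n$ with invertible Jacobian $D'$, where $U\subset\mathbb R^n$ is an open box.
- A graph $G$ on the items records direct cross-inventory effects. The main case is empty $G$. Even then, the stock of one item affects the sales of the others through $D$.

A **model** consists of open boxes $X\subset \mathbb R^n$ and $V\subset U$, together with smooth positive functions
$$p_i=\pi_i(I,w_i),\qquad I\in X,\ w\in V .$$
Here $\pi_i$ is the price that gives item $i$ attractiveness $w_i$. It may depend on $I_j$ only if $j=i$ or $ij$ is an edge of $G$. We put
$$b_i=-\partial\pi_i/\partial w_i,\qquad A_{ij}=\partial\pi_i/\partial I_j,$$
and require $b_i>0$ and $A_{ii}>0$. Thus attractiveness falls with price and rises with own stock. The markdown problem is
$$\text{maximize}\ \int_0^T\langle\pi(I,w),D(w)\rangle\,dt\quad\text{subject to}\quad \dot I=-D(w),\ \ I(0)=I^0,\ \ I(T)=I^T. \tag{1}$$
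Controls $w(t)$ are measurable and stay in a compact subset of $V$, and $I(t)$ stays in $X$.

The **state** of a trajectory at a given time is $(I,w,p,b,A)$. If $D$ is one-to-one and inventories are positive, it carries the same information as $I,p,S$, the matrix $\Gamma$ and the inventory effect matrix $\alpha$ of [1].

An **invariant** is a smooth function of the state that is constant along every smooth optimal trajectory of (1), in every model and for all boundary data. It is essential to quantify over models, since any single system of differential equations has a full set of local first integrals away from its rest points.

## 3 Cross-effects and demand transference

### 3.1 Definitions

Put
$$g_{jl}=\partial_l\log D_j,\qquad \kappa_{jk}=\partial_j\partial_kD-g_{jk}\,\partial_jD-g_{kj}\,\partial_kD\quad(j\ne k). \tag{2}$$
Call a partition of the items **closed** if

(a) $j$ and $k$ lie in one block whenever $\kappa_{jk}\not\equiv0$ or $jk$ is an edge of $G$;

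(b) $g_{jl}\equiv g_{kl}$ whenever $j,k$ lie in one block and $l$ lies outside it.

The one-block partition is closed, and so is the common refinement of two closed partitions. Hence there is a finest closed partition. Its blocks are the **nests**, and $m$ denotes their number.

For a block $B$ write $w_B=(w_j)_{j\in B}$. A **transference representation** of $D$ on a partition consists of constants $\beta_B$ and analytic functions $\theta_j(w_B)>0$ (for $j\in B$) and $\rho_{BC}(w_B)$, such that $1-\rho$ is invertible and
$$D_j=z_B\,\theta_j\quad(j\in B),\qquad z=\beta+\rho^Tz. \tag{3}$$

Customers arrive at block $B$ at rate $\beta_B$. A visitor to $B$ buys $j$ with probability $\theta_j$ or moves to $C$ with probability $\rho_{BC}$, and $z_B$ is the total rate of visits. We do not impose signs on $\beta$ and $\rho$. Theorem 1 will supply them when the items are substitutes. For single-item blocks, (3) is a Markov chain choice model whose transitions out of an item may depend on that item's attractiveness.

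### 3.2 Logit and constant elasticity laws

The following three laws are defined on $U=(0,\infty)^n$. Each has the form $D_j=w_j\partial_j\Phi$.

- *Logit:* $\Phi=\log(1+\sum_j w_j)$.
- *Nested logit:* $\Phi=\log(1+\sum_B W_B^{\eta_B})$, where $W_B=\sum_{j\in B}w_j$ and $0<\eta_B<1$.
- *Mixed logit:* $\Phi=\sum_sc_s\log(1+\langle a_s,w\rangle)$, a finite sum of at least two terms with $c_s>0$ and distinct positive vectors $a_s$.

In each case $D'\operatorname{diag}(w)$ is strictly diagonally dominant, so $D'$ is invertible. Typical responses are $w_j=I_j^{\alpha_j}e^{\gamma_jp_j}$ and $w_j=I_j^{\alpha_j}p_j^{\gamma_j}$.

The constant elasticity demand of [1] has the *log-linear* law $\log D=\log S_0-\Gamma w$, with $w=-\log p-\Gamma^{-1}\alpha\log I$.

## 4 First order conditions

Since $D$ is locally invertible, (1) is locally a classical variational problem with Lagrangian $r(I,S)=\langle\pi(I,D^{-1}(S)),S\rangle$. Let $\lambda=\partial r/\partial S$ be the vector of shadow costs (its sign is opposite to that in [1]). Let $\mu=p-\lambda$ be the vector of markups. The definition of $\lambda$ and the Euler–Lagrange equations read
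$$\langle\partial_jD,\mu\rangle=b_jS_j,\qquad \dot\lambda=-A^TS. \tag{4}$$
A smooth trajectory satisfying (4) is an **extremal**. Every smooth optimal trajectory is one.

The first equation lets us use $\mu$ in place of $b$ as a state coordinate. Since $\partial S/\partial p=-D'\operatorname{diag}(b)^{-1}$, it is the generalized Lerner rule of [1] for the shadow profit vector $P=S\mu$:
$$P=-(\Gamma^T)^{-1}R,\qquad H=\sum_jP_j=\langle D,\mu\rangle. \tag{5}$$
The chain rule gives $\dot p=-AS-b\dot w$. So the second equation of (4) is equivalent to
$$\dot\mu=-b\dot w+(A^T-A)S. \tag{6}$$

The diagonal of $A$ cancels in (6). In particular, for empty $G$ the path of $w$ and the initial markups determine all later markups, *whatever the model*. To use this fact, regard $b_l=\langle\partial_lD,\mu\rangle/D_l$ as a function of $(w,\mu)\in U\times\mathbb R^n$. Introduce the vector fields
$$X_l=\frac{\partial}{\partial w_l}-b_l\frac{\partial}{\partial\mu_l},\qquad f_j=\frac1{D_j}\frac{\partial}{\partial\mu_j},\qquad Y_{jk}=f_j-f_k .$$
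They depend only on the law, and (6) becomes
$$(\dot w,\dot\mu)=\sum_l\dot w_lX_l+\sum_{j\neq k}S_jS_kA_{kj}Y_{jk}. \tag{7}$$
Clearly $X_lH=Y_{jk}H=0$, which recovers the invariant of [1].

**Lemma 1.** *For $j\ne k$ and every $l$,*
$$[X_j,X_k]=\langle\kappa_{jk},\mu\rangle\,Y_{jk},\qquad [X_l,Y_{jk}]=(g_{jl}-g_{kl})Y_{lj}-g_{kl}Y_{jk}. \tag{8}$$

*Proof.* We have
$$X_kb_j=\frac{\langle\partial_j\partial_kD,\mu\rangle}{D_j}-g_{jk}b_j-b_k\frac{\partial_jD_k}{D_j}=\frac{\langle\kappa_{jk},\mu\rangle}{D_j}.$$
Since $[X_j,X_k]=(X_kb_j)\,\partial/\partial\mu_j-(X_jb_k)\,\partial/\partial\mu_k$, the first formula follows. Next,
$$[X_l,f_j]=-g_{jl}f_j+(f_jb_l)\,\partial/\partial\mu_l=g_{jl}Y_{lj}.$$
Subtract the same identity for $k$ and use $Y_{lk}=Y_{lj}+Y_{jk}$. ∎

The next lemma shows that optimality places no restriction on the velocity of the state beyond those already found.

**Lemma 2.** *Let a state, a vector $u\in\mathbb R^n$ and a matrix $Z$ be given, with $Z$ supported on the diagonal and the edges of $G$. Then some model has a smooth optimal trajectory that starts at this state with $\dot w=u$ and $\dot A=Z$.*

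*Proof.* Take each $\pi_i$ to be a quadratic polynomial with the prescribed value and first derivatives. Regarding $w$ as a function of $S$, we have
$$r_{SS}=\sum_iS_i\,\frac{\partial^2\pi_i}{\partial w_i^2}\,\nabla w_i\nabla w_i^T+(\text{terms depending only on } w,b). \tag{9}$$
The gradients $\nabla w_i$ form a basis. Hence $r_{SS}$ is negative definite at the given point if we set $\partial^2\pi_i/\partial w_i^2=-K$ with $K$ large. The Euler–Lagrange equations then determine $\dot w$ uniquely and have a local solution.

For $\dot w=u$, equation (6) prescribes $\dot\mu$ and therefore $\dot b$. Set the mixed derivatives $\partial^2\pi_i/\partial w_i\partial I_k$ to zero for $k\ne i$. Then
$$\dot b_i=Ku_i+S_i\frac{\partial^2\pi_i}{\partial w_i\partial I_i},\qquad \dot A_{ij}=u_i\frac{\partial^2\pi_i}{\partial w_i\partial I_j}-\sum_kS_k\frac{\partial^2\pi_i}{\partial I_j\partial I_k}.$$
Choose the remaining mixed derivative to give the prescribed $\dot b_i$. A symmetric matrix can send a given nonzero vector to any vector, so the inventory Hessian of $\pi_i$ can be chosen to give $\dot A_{ij}=Z_{ij}$.

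It remains to make this extremal optimal. Choose a small box $X$ and a small ball $\mathcal S$ of sales vectors on which the sign conditions hold, $r_{SS}\le-c<0$, and the second derivatives of $r$ have norm at most $M$. Choose a box $V\subset D^{-1}(\mathcal S)$ around the initial $w$, using the local inverse.

A variation $\xi$ of sales changes the inventory path by at most $T\|\xi\|$ in $L^2$. So at every trajectory in $X\times\mathcal S$ the second variation of revenue is at most $(-c+2MT+MT^2)\|\xi\|^2$. For small $T$, revenue is therefore concave on this convex set of trajectories, and the extremal stays in $X\times V$. The extremal is thus optimal for its own endpoints. ∎

## 5 Nests and invariants

Given a transference representation, put $h_B=\sum_{j\in B}P_j$ and define a vector $v=v(w,\mu)$ by
$$v_B=\sum_{j\in B}\theta_j\mu_j+\sum_C\rho_{BC}v_C,\qquad\text{that is,}\qquad v=(1-\rho)^{-1}(h/z). \tag{10}$$
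Thus $v_B$ is the expected shadow profit from a customer now at $B$. By (3), $\langle\beta,v\rangle=\langle z,(1-\rho)v\rangle=H$.

**Lemma 3.** *We have $X_lv=0$ for all $l$. Moreover, $Y_{jk}v=0$ if and only if $j$ and $k$ lie in one block.*

*Proof.* Let $l\in B$. Only row $B$ of the system (10) involves $w_l$ or $\mu_l$. Hence $(1-\rho)X_lv=c\,e_B$ for a scalar function $c$. Pairing with $z$ gives $cz_B=X_lH=0$, and $z_B>0$, so $c=0$.

For $j\in B$ and $k\in C$ we have $(1-\rho)Y_{jk}v=e_B/z_B-e_C/z_C$. This vanishes exactly when $B=C$. ∎

**Theorem 1.** *A partition is closed if and only if every edge of $G$ lies within a block and $D$ has a transference representation on it. The nests form the finest such partition.*

*Suppose also that the items are substitutes: $\partial_lD_j\le0$ for $j\ne l$, and $\partial_l\sum_jD_j\ge0$. Then for any $w^*\in U$ the representation can be chosen so that $\beta>0$ and, for all $w\le w^*$,*
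$$\rho\ge0,\qquad \sum_{j\in B}\theta_j+\sum_C\rho_{BC}\le1 .$$

*Proof.* Suppose a representation exists. Then $D_j/D_k=\theta_j/\theta_k$ within a block, which gives (b). Lemmas 1 and 3 give $\langle\kappa_{jk},\mu\rangle Y_{jk}v=0$. So $\kappa_{jk}\equiv0$ across blocks, which together with the condition on $G$ gives (a).

Conversely, take a closed partition and put $S_B=\sum_{j\in B}D_j$. For $l\notin B$, condition (b) shows that $g_{jl}=\partial_l\log S_B$ for all $j\in B$. Call this function $g_{Bl}$. Since $X_lP_j=g_{jl}P_j$ for $j\ne l$, and $X_lH=0$, we get
$$X_lh_B=g_{Bl}h_B\quad(l\notin B),\qquad X_lh_B=-\sum_{C\ne B}g_{Cl}h_C\quad(l\in B).$$
Write this as $X_lh=M_l(w)h$. By (a) and Lemma 1, $[X_j,X_k]h=0$. Since $h$ takes all values as $\mu$ varies,
$$\partial_jM_k+M_kM_j=\partial_kM_j+M_jM_k .$$
This is the Frobenius condition for the linear system $\partial_l\Psi=M_l\Psi$. The system therefore has an invertible analytic matrix solution on the box $U$ with $\Psi(w^*)=1$. This solution has two properties.

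- Its columns sum to one, because the columns of $M_l$ sum to zero.
- The ratio $\Psi_{BC}/S_B$ depends only on $w_B$, because $\partial_l\Psi_{BC}=g_{Bl}\Psi_{BC}$ for $l\notin B$.

Let $w^B$ be the point that agrees with $w$ on $B$ and with $w^*$ elsewhere. Define
$$\beta_B=S_B(w^*),\qquad\theta_j=\frac{D_j(w^B)}{\beta_B},\qquad\rho_{BB}=0,\qquad\rho_{BC}=\frac{S_C(w^B)-\beta_C}{\beta_B}\quad (C\neq B), \tag{11}$$
and put $z_B=\beta_BS_B(w)/S_B(w^B)$. By (b), $D_j/S_B$ depends only on $w_B$, so $D_j=z_B\theta_j$.

By the second property, row $C\ne B$ of $\Psi(w^B)$ equals $e_C\,S_C(w^B)/\beta_C$. By the first property, row $B$ then has entries $\Psi_{BB}(w^B)=1$ and $\Psi_{BC}(w^B)=1-S_C(w^B)/\beta_C$. Applying the second property once more gives
$$\Psi(w)\operatorname{diag}(\beta)=\operatorname{diag}(z)(1-\rho).$$
Hence $1-\rho$ is invertible, and taking column sums gives $\beta=(1-\rho^T)z$. This proves (3).

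For substitutes and $w\le w^*$ we have $S_C(w^B)\ge\beta_C$ for $C\ne B$, and $\sum_jD_j(w^B)\le\sum_jD_j(w^*)$. By (11), these are the claimed inequalities. ∎

**Theorem 2.** *Let $v$ be defined by (10) for a representation on the $m$ nests. Its $m$ components are functionally independent invariants, and they are constant on all extremals. Every invariant is locally a function of $v$.*

*Proof.* Edges of $G$ lie within nests, so (7) and Lemma 3 show that $v$ is constant on extremals. For fixed $w$ the map $\mu\mapsto v$ is linear and onto $\mathbb R^m$, which gives independence.

Let $F(I,w,p,\mu,A)$ be an invariant. By Lemma 2, at every state and for all $u$ and $Z$,
$$-\langle S,F_I\rangle-\langle AS+bu,F_p\rangle+\sum_lu_lX_lF+\sum_{j\neq k}S_jS_kA_{kj}Y_{jk}F+\langle Z,F_A\rangle=0 .$$
As $Z$ is arbitrary, $F$ does not depend on $A$. The identity is then affine in $(A,u)$, so all its coefficients vanish. The coefficient of $A_{ii}$ gives $F_{p_i}=0$. The others give
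$$X_lF=0,\qquad\langle D,F_I\rangle=0,\qquad Y_{jk}F=0\ \text{ for edges } jk .$$
The bracket of $X_l$ with $\langle D,\partial/\partial I\rangle$ is $\langle\partial_lD,\partial/\partial I\rangle$, and it also annihilates $F$. Since $D'$ is invertible, $F_I=0$. Thus $F=F(w,\mu)$.

Write $j\approx k$ if $Y_{jk}F\equiv0$. This is an equivalence relation, and we claim that its classes form a closed partition.

If $\kappa_{jk}\not\equiv0$, then the analytic function $\langle\kappa_{jk},\mu\rangle$ is nonzero on a dense set. The first formula of (8) then gives $j\approx k$. Edges were treated above, so (a) holds. If $j\approx k$ and $g_{jl}\not\equiv g_{kl}$, the second formula of (8) gives $l\approx j$ in the same way. So (b) holds.

Consequently $Y_{jk}F=0$ whenever $j,k$ lie in one nest. These fields and the $X_l$ span a space of dimension $(n-m)+n$ at each point. By Lemma 3 this space is the kernel of $dv$. Hence $F$ is locally a function of $v$. ∎

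**Remark 1.** By (5) and (10), $\beta_Bv_B=-\langle R,\Gamma^{-1}a^B\rangle$, where $a^B_j=\beta_B[(1-\rho)^{-1}]_{BC}/z_C$ for $j\in C$. This is the formula of [1] with $1_n$ replaced by $a^B$. The number $a^B_j$ is the share of item $j$'s sales made to customers who first arrived at $B$.

**Remark 2.** Nothing new appears if $F$ may depend on derivatives of $\pi$ up to some order $k\ge2$, on the set where $r_{SS}$ is negative definite. Short extremals there are optimal, as in Lemma 2. The derivatives of order $k+1$ do not affect $\dot w$. They can give the derivatives of order $k$ any rate of change, since differentiation in a nonzero direction maps forms of degree $k+1$ onto forms of degree $k$. So $F$ does not depend on order $k$, and we descend to order one.

**Corollary 1.** *Let $G$ be empty.*

(i) *Logit has $n$ independent invariants, namely*
$$v_j=-\frac{R_j}{\gamma_j\,(1-\sum_kS_k)},\qquad\text{where}\quad \gamma_j=\frac{\partial\log w_j}{\partial\log p_j}\ \text{ need not be constant}.$$

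(ii) *Nested logit has exactly one independent invariant for each of its groups $B$.*

(iii) *For mixed logit, every invariant is locally a function of $H$. The same holds for the log-linear law if the pairs with $\Gamma_{jk}\Gamma_{kj}\ne0$ connect all items.*

*Proof.* Nested logit has the representation $\beta_B=1$, $\theta_j=w_jW_B^{\eta_B-1}$ and $\rho_{BC}=-W_B^{\eta_B}$ for all $C$. Every $z_B$ then equals $1-\sum_kS_k$.

Logit is the case of single items with $\eta_B=1$. There (10) gives $v_j=w_j(\mu_j-H)$, and (4) gives $\mu_j-H=b_jw_j=-p_j/\gamma_j$. This proves (i).

For $D_j=w_j\Phi_j$, with subscripts on $\Phi$ denoting derivatives, (2) becomes
$$(\kappa_{jk})_l=w_l\,\Phi_j\Phi_k\,\partial_l\Big(\frac{\Phi_{jk}}{\Phi_j\Phi_k}\Big).$$
For two items in one group of a nested logit, the ratio in parentheses is $(1-1/\eta_B)e^{\Phi}W_B^{-\eta_B}-1$. It is not constant, so the groups are the nests. This proves (ii).

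For mixed logit, put $L_s=1+\langle a_s,w\rangle$. Suppose that $\Phi_{jk}+c\,\Phi_j\Phi_k\equiv0$ for a constant $c$. This is an identity of rational functions, and the double poles on the distinct hyperplanes $L_s=0$ force $c\,c_s=1$ for every $s$. What remains of the left side is $c\sum_{s\ne t}c_sc_ta_{sj}a_{tk}/(L_sL_t)$. This is positive on $U$, a contradiction. So no $\kappa_{jk}$ vanishes identically, and $m=1$.

For the log-linear law, $(\kappa_{jk})_j=-\Gamma_{jk}\Gamma_{kj}D_j$. ∎

In particular, up to local functional dependence, the invariant of [1] is the only one that holds for all demand models.

## 6 Markov transference versus nested demand

In this section $G$ is empty. An extremal is a **Pontryagin extremal** if $w(t)$ maximizes $\langle\pi(I(t),w)-\lambda(t),D(w)\rangle$ over $w\in V$ at each time.

For a representation on single items, let $\rho_j$ denote row $j$ of $\rho$ and put
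$$d_j(w_j)=\frac{e_j-\rho_j(w_j)}{\theta_j(w_j)},\qquad \Lambda_j(x,v)=\sup_{w_j}\big[\pi_j(x,w_j)-\langle d_j(w_j),v\rangle\big]. \tag{12}$$
The supremum is over the allowed values of $w_j$. In this notation (3) and (10) read
$$\sum_jD_j(w)\,d_j(w_j)=\beta,\qquad\mu_j=\langle d_j(w_j),v\rangle. \tag{13}$$

**Theorem 3.** *For empty $G$, the following properties of a law are equivalent.*

(i) *There are $n$ independent invariants.*

(ii) *$\kappa_{jk}\equiv0$ for all $j\ne k$.*

(iii) *There is a transference representation on single items.*

(iv) *In every model, every Pontryagin extremal is globally optimal for its endpoints.*

*If they fail, there is a model with $r_{SS}$ negative definite everywhere in which a Pontryagin extremal can be improved by arbitrarily small uniform changes of $w$.*

*Proof.* By the definition of nests and Theorems 1 and 2, each of (i)–(iii) says that $m=n$.

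Assume (iii) and take a Pontryagin extremal. Its vector $v$ is constant. By (13), for every $w\in V$,
$$\langle\pi(I,w)-\lambda,D(w)\rangle=\langle\beta,v\rangle+\sum_jD_j(w)\big[\pi_j(I_j,w_j)-\lambda_j-\langle d_j(w_j),v\rangle\big].$$
At $w=w(t)$ all the brackets vanish. Change the coordinate $w_j$ alone. The other brackets stay zero, so the maximum condition makes bracket $j$ nonpositive. Hence $w_j(t)$ attains the supremum in (12) at $x=I_j(t)$.

By (13) again, any trajectory with the same endpoints earns
$$T\langle\beta,v\rangle+\sum_j\int_0^TS_j\big[\pi_j-\langle d_j,v\rangle\big]dt\ \le\ T\langle\beta,v\rangle+\sum_j\int_{I^T_j}^{I^0_j}\Lambda_j(x,v)\,dx .$$
The extremal attains equality. This proves (iv).

Now suppose that $\kappa_{jk}\not\equiv0$. We construct an extremal on which items $j$ and $k$ change attractiveness quickly and simultaneously, and we show that it pays to stagger the two changes.

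*Step 1: a neighborhood.* Pick $(w^0,\mu^0)$ with all $b_i>0$ and $\langle\kappa_{jk},\mu^0\rangle\ne0$. Consider prices of the form
$$\text{const}_i-\bar b_i(w_i-\bar w_i)-\tfrac K2(w_i-\bar w_i)^2 .$$
By (9) and continuity, we can fix a large $K$, a ball $\mathcal S$ around $D(w^0)$, a bounded box $V\subset D^{-1}(\mathcal S)$ and a neighborhood $\mathcal N\subset V\times\mathbb R^n$ of $(w^0,\mu^0)$ with the following property. Whenever each pair $(\bar w_i,\bar b_i)$ is the value of $(w_i,b_i)$ at some point of $\mathcal N$, possibly a different point for each $i$, these prices have negative slope on $V$ and $r_{SS}$ is negative definite on $\mathcal S$. We also take $\mathcal N$ so small that $\langle\kappa_{jk},\mu\rangle$ keeps its sign there.

*Step 2: the model.* Choose a smooth curve $(\omega(u),\nu(u))$ in $\mathcal N$, defined for $u\in\mathbb R$, with velocity $\omega_j'X_j+\omega_k'X_k$. Take $\omega_j'=\pm\omega_k'$ to be a small nonnegative bump function, positive at $0$ and supported in $[-\frac12,\frac12]$. Choose the sign so that
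$$q(u):=-\omega_j'\omega_k'\langle\kappa_{jk}(\omega),\nu\rangle\ge0,\qquad q(0)>0 .$$
The function $H$ is constant on this curve.

For $0<\varepsilon<\frac12$ put $(w^*,\mu^*)(t)=(\omega,\nu)(t/\varepsilon)$ and $b^*=b(w^*,\mu^*)$. Let $I^*$ be a solution of $\dot I^*=-D(w^*)$ that is positive on $[-2,2]$. Each $I_i^*$ is strictly decreasing, so for $|s|<2$ we may define
$$\pi_i(I_i^*(s),w_i)=L(3-s)-b_i^*(s)\big(w_i-w_i^*(s)\big)-\tfrac K2\big(w_i-w_i^*(s)\big)^2 .$$
For $L$ large, depending on $\varepsilon$, these prices are positive and have $A_{ii}>0$, so they form a model.

We use the horizon $[-1,1]$. The trajectory $(I^*,w^*)$ satisfies (7), so it is an extremal. Denote its shadow costs by $\lambda^*$. It is a Pontryagin extremal because $r$ is concave in $S$.

*Step 3: the revenue of a competitor.* For any trajectory with the same endpoints, define $s_i(t)$ by $I_i(t)=I_i^*(s_i(t))$. The integral $\int S_i\lambda_i^*(s_i)\,dt$ depends only on the endpoints. Subtracting it for each $i$, we see that revenue equals a constant plus $\int Q\,dt$, where
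$$Q=\sum_iD_i(w)\Big[\mu_i^*(s_i)-b_i^*(s_i)\,\xi_i-\tfrac K2\xi_i^2\Big],\qquad\xi_i=w_i-w_i^*(s_i).$$
The constant $L$ does not appear in $Q$. On the extremal, $Q=H$.

*Step 4: the gain.* For $\sigma\in\mathbb R^n$ write $\hat\omega(\sigma)=(\omega_1(\sigma_1),\dots,\omega_n(\sigma_n))$. For small $\zeta>0$, solve on $[-1,1]$ the system
$$\sigma_i'=\frac{D_i(\hat\omega(\sigma))}{D_i(\omega(\sigma_i))},\qquad\sigma(0)=\zeta e_j .$$
It does not involve $\varepsilon$. Its solution is $\sigma(u)=u1_n+\zeta y(u)+O(\zeta^2)$, where $y$ is continuous and $y(0)=e_j$.

On $[-\varepsilon,\varepsilon]$ let the competitor have $s(t)=\varepsilon\sigma(t/\varepsilon)$ and $w(t)=\hat\omega(\sigma(t/\varepsilon))$. The system above is exactly the condition $\dot I=-D(w)$. Here $\xi=0$, so
$$Q=\varphi(\sigma):=\sum_iD_i(\hat\omega(\sigma))\,\nu_i(\sigma_i).$$
The function $\varphi$ depends only on $\sigma_j$ and $\sigma_k$. Using $\nu_l'=-b_l\omega_l'$, we find at the diagonal point $\sigma=u1_n$ that
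$$\varphi=H,\qquad\nabla\varphi=0,\qquad\varphi_{jk}=\omega_j'\omega_k'\langle\kappa_{jk},\nu\rangle=-q(u).$$
Differentiating $\nabla\varphi=0$ along the diagonal gives $\varphi_{jj}=\varphi_{kk}=q(u)$. Therefore
$$\int_{-\varepsilon}^{\varepsilon}(Q-H)\,dt=\varepsilon\big(c\zeta^2+O(\zeta^3)\big),\qquad c=\tfrac12\int_{-1}^1q\,(y_j-y_k)^2du>0 .$$

*Step 5: the loss.* At $t=\pm\varepsilon$ the competitor's inventory differs from $I^*$ by $O(\varepsilon\zeta)$. On each of $[-1,-\varepsilon]$ and $[\varepsilon,1]$, join it to the required endpoint at a constant sales rate. There $w-w^*=O(\varepsilon\zeta)$.

For small $\zeta$ we have $|s_i|>\varepsilon/2$ on these intervals, so the starred coefficients in $Q$ are constant on each of them. Thus $Q$ is a fixed smooth function of $w$. By the first equation of (4), it has a critical point at $w^*$, with value $H$. The total loss is at most $C\varepsilon^2\zeta^2$, with $C$ independent of $\varepsilon$ and $\zeta$.

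Fix $\varepsilon<\min(\frac12,c/C)$. For all small $\zeta$ the competitor earns strictly more than the extremal, and its control tends uniformly to $w^*$ as $\zeta\to0$. This proves the last assertion, and hence that (iv) implies (ii). ∎

**Remark 3.** Consider two or more items. By Corollary 1, passing from one logit segment to two, however similar they are, destroys both $n-1$ invariants and the general sufficiency of Pontryagin's conditions.

## 7 Closed form solutions

### 7.1 Markov transference with arbitrary inventories and seasonality

With a full set of invariants we can drop smoothness, allow stock-outs and leftovers, and give each item its own season. The assumptions of this subsection replace those of Section 2.

- Item $j$ is either on sale, with $w_j$ in a nonempty compact set $V_j\subset\mathbb R$, or withdrawn. On $V_j$ the functions $\theta_j>0$ and $\rho_j\ge0$ are continuous. A withdrawn item has $\theta_j=0$ and transference row $\rho_j^0\ge0$.
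- The chain is absorbing, in the sense that all transference rows sum to at most $1-\delta$ for some $\delta>0$.
- The price $\pi_j(x,w_j)$ is continuous on $[0,I_j^0]\times V_j$ and nondecreasing in the stock $x$.
- The arrival rates $\beta_j(t)\ge0$ are integrable, with totals $\bar\beta_j=\int_0^T\beta_j\,dt>0$.

Sales are $S_j=z_j\theta_j$, where $z=\beta(t)+\rho^Tz$. Inventories must stay nonnegative, and leftovers have no value. No concavity is assumed.

Logit with $V_j\subset(0,\bar w_j]$ is a special case (cf. [5, 7]). Take $\theta_j=w_j/\bar w_j$, $\beta_k=\bar w_k/(1+\sum_i\bar w_i)$ and $\rho_{jk}=(1-\theta_j)\beta_k$.

A **ladder policy** sets the attractiveness of each item, and hence its price, as a measurable function of that item's own stock. It withdraws the item when the stock reaches a fixed level. Keep the notation (12), and put $d_j^0=e_j-\rho_j^0$.

**Theorem 4.** *Under these assumptions, the maximal revenue equals the minimum of the convex function*
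$$J(v)=\langle\bar\beta,v\rangle+\sum_j\int_0^{I_j^0}\max\{\Lambda_j(x,v),0\}\,dx \tag{14}$$
*over the cone $\{v:\langle d_j^0,v\rangle\ge0\text{ for all }j\}$. A single ladder policy attains it for all arrival profiles $\beta(t)$ with the given totals $\bar\beta$.*

*Proof. Upper bound.* Let $v$ lie in the cone. For any policy, $\beta(t)=\sum_jz_j(e_j-\rho_j)$ with $z\ge0$. Hence $\langle\beta(t),v\rangle\ge\sum_jS_j\langle d_j(w_j),v\rangle$, where the sum is over the items on sale. Revenue is therefore at most
$$\langle\bar\beta,v\rangle+\sum_j\int_0^TS_j\,\Lambda_j(I_j,v)\,dt\le J(v).$$

*A plan for each unit.* Each $\Lambda_j$ is a maximum of affine functions of $v$, so $J$ is convex and continuous. The cone lies in the nonnegative orthant, since $(1-\rho^0)^{-1}\ge0$. Also $J(v)\ge\langle\bar\beta,v\rangle$. Hence a minimizer $v$ exists.

Define a set $\mathcal K_j(x)$ as follows. If $\Lambda_j(x,v)\ge0$, include the vectors $d_j(w_j)$ for all maximizers $w_j$ in (12). If $\Lambda_j(x,v)\le0$, include the zero vector, which stands for not selling unit $x$. These sets are nonempty, compact and uniformly bounded, and their graph is closed.

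By Aumann's theorem [11], the integrals of the measurable selections of such a family form a compact convex set. So $\mathcal K=\sum_j\int_0^{I_j^0}\mathcal K_j(x)\,dx$ is compact and convex. Differentiating the maxima in (14), and selecting minimizers measurably, we see that the derivative of $J$ at $v$ in a direction $\xi$ is
$$\langle\bar\beta,\xi\rangle-\min_{d\in\mathcal K}\langle d,\xi\rangle .$$

Let $\mathcal C$ be the cone generated by those $d_j^0$ with $\langle d_j^0,v\rangle=0$. If $\bar\beta$ were outside the closed convex set $\mathcal K+\mathcal C$, a separating vector $\xi$ would be a feasible direction with negative derivative. Hence there are measurable sets $E_j\subset[0,I_j^0]$, measurable maximizers $w_j(x)$ and numbers $y_j\ge0$ such that
$$\bar\beta=\sum_j\Big(\int_{E_j}d_j(w_j(x))\,dx+y_jd_j^0\Big),\qquad y_j\langle d_j^0,v\rangle=0. \tag{15}$$
Moreover $\Lambda_j\ge0$ on $E_j$ and $\Lambda_j\le0$ off $E_j$. Pairing (15) with $v$ gives
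$$\sum_j\int_{E_j}\pi_j(x,w_j(x))\,dx=J(v). \tag{16}$$

The increasing measure-preserving map from $[I_j^0-|E_j|,I_j^0]$ onto $E_j$ (up to null sets) does not increase any point. Composing $w_j$ with it preserves (15). It does not lower the left side of (16), because $\pi_j$ is nondecreasing in stock. So we may take $E_j$ to be this top interval. The $w_j$ now define a ladder policy with planned revenue at least $J(v)$.

*The plan is carried out.* Count time for item $j$ in visits. Its ladder takes $\int_{E_j}dx/\theta_j$ visits, after which it is withdrawn. Let $O_j(\tau)\in\mathbb R^n$ be the integral of its transference row over its first $\tau$ visits. With $\bar\tau_j=\int_{E_j}dx/\theta_j+y_j$, equation (15) says that $\bar\tau=\bar\beta+\sum_jO_j(\bar\tau_j)$.

For each $t$ consider the equation
$$\tau=\int_0^t\beta\,dt'+\sum_jO_j(\tau_j). \tag{17}$$
Its right side is a monotone map of $\mathbb R^n_+$ and an $\ell^1$ contraction with constant $1-\delta$. So (17) has a unique solution $\tau(t)$, which is nondecreasing and satisfies $\|\tau(t)-\tau(s)\|_1\le\delta^{-1}\|\int_s^t\beta\|_1$. In particular, $\tau$ is absolutely continuous.

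Differentiating (17) shows that $z=\dot\tau$ satisfies $z=\beta+\rho^Tz$. Thus $\tau(t)$ is the vector of cumulative visits under the ladder policy. By uniqueness, $\tau(0)=0$ and $\tau(T)=\bar\tau$, whatever the arrival profile. The policy therefore sells exactly the planned units and meets the upper bound. ∎

**Remark 4.** The last step is a continuous version of the order independence of abelian networks [12]. Its consequence here is that the retailer needs a forecast of total traffic for each item, but none of its timing. All cross-effects enter through the $n$ numbers $v_j$. Apart from ties, which (15) resolves, the price of each unit then comes from the one-variable problem (12).

### 7.2 Constant elasticity responses under logit

Take the logit law with $w_j=c_jI_j^{\alpha_j}p_j^{\gamma_j}$, where $c_j,\alpha_j>0$ and $\gamma_j<-1$. Allow all positive prices and require $I(T)=0$. Total sales are less than one per unit of time, so this requires $\tau^*:=T-\sum_jI_j^0>0$.

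Let $\tau(t)=\int_0^t(1-\sum_kS_k)\,dt'$ count the customers who bought nothing. Every feasible policy has $\tau(T)=\tau^*$ and $dI_j/d\tau=-w_j$. Item $j$ earns $\int p_jw_j\,d\tau$.

Put $\vartheta_j=-(1+\gamma_j)/\alpha_j$ and $\chi_j=\gamma_j/(1+\gamma_j)>1$. The response formula gives
$$(p_jw_j)^{\chi_j}=c_j^{\chi_j-1}I_j^{1/\vartheta_j}w_j .$$
So $\int(p_jw_j)^{\chi_j}d\tau$ is the same for all feasible policies. By Hölder's inequality, item $j$ earns the most exactly when $p_jw_j$ is constant, that is, when $I_j^{1+1/\vartheta_j}$ is linear in $\tau$. This can be arranged for all items at once, and we obtain

**Proposition 1.** *For every positive $I^0$ with $\sum_jI_j^0<T$, the unique optimal sell-out policy is*
$$I_j=I_j^0\Big(1-\frac\tau{\tau^*}\Big)^{\frac{\vartheta_j}{1+\vartheta_j}},\qquad p_j=p_j(0)\Big(1-\frac\tau{\tau^*}\Big)^{\frac1{1+\vartheta_j}},\qquad t=\tau+\sum_k(I_k^0-I_k).$$
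*The initial prices are determined by $w_j(0)\,\tau^*=I_j^0\vartheta_j/(1+\vartheta_j)$.*

These are the one-item curves of [3], run on the clock of non-buying customers. The items keep constant shares of revenue, although their revenue rates change.

### 7.3 A numerical example

Take the inventories and own-effect exponents of the example in [1]: $I^0=(200,300)$, $\alpha=(0.5,0.3)$ and $\gamma=(-2,-1.5)$. Use the logit law with $c=(1,1)$ and $T=1500$ customers.

Then $\tau^*=1000$, and the inventory exponents are $2/3$ and $5/8$. The opening prices are about $10.30$ and $9.55$, and the items earn about $1373$ and $1791$. Any other positive inventory vector with total below $1500$ is handled by the same formulas, with no change of horizon.

## 8 In conclusion

For analytic substitution laws without direct cross-inventory effects, the single condition $\kappa_{jk}\equiv0$ decides three things: whether there is an invariant for every item, whether transference is Markovian, and whether Pontryagin's conditions always suffice. When it fails, the nests show exactly which invariants survive.

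The negative halves of Theorems 2 and 3 concern arbitrary responses, and a special parametric family may behave better. For instance, if $w_j=\phi_j(I_j)-p_j$, then constant sales satisfy (6) under every law. We have not treated random demand, discounting, holding costs, or rules that forbid price increases. We also give no global solution inside a nest of several items. Theorem 3 shows that such a solution cannot in general rest on Pontryagin's conditions alone.

## References

[1] A. Kushkuley, S.-M. Wu, *A note on Lerner index, cross-elasticity and revenue optimization invariants*, arXiv:1402.1995, 2014.

[2] S. A. Smith, D. D. Achabal, *Clearance pricing and inventory policies for retail chains*, Management Science 44, 285–300, 1998.

[3] A. Vakhutinsky, A. Kushkuley, M. Gupte, *Markdown optimization under inventory-depletion effect*, Journal of Revenue and Pricing Management 11, 632–644, 2012.

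[4] S. A. Smith, N. Agrawal, *Optimal markdown pricing and inventory allocation for retail chains with inventory dependent demand*, Manufacturing & Service Operations Management 19, 290–304, 2017.

[5] J. Blanchet, G. Gallego, V. Goyal, *A Markov chain approximation to choice modeling*, Operations Research 64, 886–905, 2016.

[6] J. Feldman, H. Topaloglu, *Revenue management under the Markov chain choice model*, Operations Research 65, 1322–1342, 2017.

[7] J. Dong, A. S. Simsek, H. Topaloglu, *Pricing problems under the Markov chain choice model*, Production and Operations Management 28, 157–175, 2019.

[8] A. J. Kleywegt, H. Shao, *Revenue management under the Markov chain choice model with joint price and assortment decisions*, arXiv:2204.04774, 2022.

[9] W. Ambrose, I. M. Singer, *A theorem on holonomy*, Transactions of the American Mathematical Society 75, 428–443, 1953.

[10] S. P. Tsarev, *The geometry of Hamiltonian systems of hydrodynamic type. The generalized hodograph method*, Mathematics of the USSR-Izvestiya 37, 397–419, 1991.

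[11] R. J. Aumann, *Integrals of set-valued functions*, Journal of Mathematical Analysis and Applications 12, 1–12, 1965.

[12] B. Bond, L. Levine, *Abelian networks I. Foundations and examples*, SIAM Journal on Discrete Mathematics 30, 856–874, 2016.
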